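\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\fS}{\mathcal{S}}
\newcommand{\fA}{\mathcal{A}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fG}{\mathcal{G}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\fW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Off-Policy Control Needs a Replay Buffer\\ but Off-Policy Prediction Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
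Gradient Temporal Difference learning (GTD) showed that off-policy prediction with $K$ linear features needs only $\fO(K)$ memory. A counterpart for control has been sought ever since. We prove that no such counterpart has polynomial sample complexity, even if its memory may be any fixed polynomial in $K$. We construct two-action problems in which the optimal action value function is exactly linear and the dynamics are known. The horizon, the mixing time, the feature conditioning, and the coverage coefficient are all at most $L$. A learner that stores its data finds an $\epsilon$-optimal policy in $\poly(L)\,\epsilon^{-2}$ steps, up to logarithms. Yet for $\epsilon\le 1/L$, every learner with at most $10^{-4}\epsilon^{-2}$ bits of memory needs $L^{\Omega(\ln L)}$ steps. A sample efficient learner must therefore keep a memory as large as the whole dataset, up to $\poly(L)$ and logarithmic factors. The bound is unconditional. Prediction behaves differently under the same regularity conditions. For it we give an algorithm that stores $\fO(K)$ numbers, attains the $\epsilon^{-2}$ rate, and does not need the nonsingularity assumption of GTD.
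\end{abstract}

\section{Introduction}

An off-policy reinforcement learning (RL) agent follows one policy and learns about another \citep{sutton2018}. In \emph{prediction}, the other policy is given. In \emph{control}, it is the unknown optimal policy. In both tasks, the classical temporal difference (TD) methods can diverge under function approximation \citep{baird1995}, a difficulty known as the deadly triad.

For prediction, GTD \citep{sutton2008} resolves the difficulty under a strict design constraint. With $K$ features, it uses $\fO(K)$ memory and computation per step. An intermediate algorithm, $A^\top$TD, was set aside because it needs $\fO(K^2)$. \citet{qian2025} revive that algorithm by reducing its memory after $t$ steps to $\fO(K\ln^2 t)$. None of these algorithms keeps more than a vanishing fraction of its data.

Control is the eventual goal of this line of work, and there the picture is incomplete. Greedy-GQ \citep{maei2010} meets the same design constraint, but it is only guaranteed to reach a stationary point of a nonconvex objective. The method of \citet{xie2021} finds a near-optimal policy whenever the optimal action value function $q_*$ is representable and the data cover the state space well, but it stores all the data. Practitioners also store their data, in replay buffers \citep{lin1992,mnih2015}. Is such storage necessary, or has the right incremental algorithm not yet been found?

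We prove that it is necessary. We study problems with an exactly linear value function. One number $L$ bounds their dimension, horizon, mixing time, feature conditioning, and coverage coefficient, while the number of states is unrestricted. For an accuracy $\epsilon\le1/L$, our results are as follows.

\begin{center}
\begin{tabular}{llll}
\hline
Task & Memory & Steps & \\
\hline
Control & at most $10^{-4}\epsilon^{-2}$ bits & $L^{\Omega(\ln L)}$ are necessary & Theorem~\ref{thm lower}\\
Prediction & $\fO(K\ln(L/\epsilon))$ bits & $\poly(L)\,\epsilon^{-2}\ln^2(L/\epsilon)$ suffice & Theorem~\ref{thm prediction}\\
Control & all the data & $\poly(L)\,\epsilon^{-2}\ln^2(L/\epsilon)$ suffice & Theorem~\ref{thm replay}\\
\hline
\end{tabular}
\end{center}

The first row is the main contribution. It restricts nothing except the number of bits carried from one step to the next. It thus covers secondary weights, eligibility traces, target networks, $K\times K$ matrices, and neural networks of any fixed polynomial size. It holds even if the learner knows the transition function and chooses its own actions.

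The result has two limitations. The lower bound is asymptotic, and the constant in its exponent is very small. Moreover, the learner in the third row takes exponential time, so the separation concerns memory and samples only.

\section{Background}

We write $[y]_+\doteq\max\{y,0\}$ and use $\norm{\cdot}$ for the Euclidean norm. The symbol $\poly(\cdot)$ stands for a polynomial with absolute degree and coefficients.

A Markov Decision Process (MDP) has finite sets $\fS$ and $\fA$ of states and actions, a transition function $p$, an initial distribution $p_0$, and a discount factor $\gamma\in[0,1)$. Taking the action $A_t$ in the state $S_t$ produces a state $S_{t+1}\sim p(\cdot|S_t,A_t)$ and a random reward $R_{t+1}\in[-1,1]$ whose law depends only on $(S_t,A_t)$. The mean reward is $r(S_t,A_t)$. Policies are stationary and may be randomized. A policy $\pi$ has the action value function $q_\pi$ and the performance $J(\pi)\doteq\E_\pi[\sum_{t\ge0}\gamma^tR_{t+1}]$, where $S_0\sim p_0$. It is \emph{$\epsilon$-optimal} if $J(\pi)\ge\max_{\pi'}J(\pi')-\epsilon$. The function $q_*$ is the unique solution of
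\begin{align}
\label{eq bellman}
\textstyle q(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)\max_{a'}q(s',a').
\end{align}

Each pair $(s,a)$ has a feature $x(s,a)\in\R^K$, and $x_t\doteq x(S_t,A_t)$. A function $q$ is \emph{linear} if $q(s,a)=x(s,a)^\top w$ for some $w\in\R^K$. The data form one trajectory of a behavior policy $\mu$. We write $P_\mu$ for its state transition matrix, $d_\mu$ for its stationary distribution, and $\nu(s,a)\doteq d_\mu(s)\mu(a|s)$. For a target policy $\pi$, we write $\rho_t\doteq\pi(A_t|S_t)/\mu(A_t|S_t)$.

A \emph{learner with $B$ bits and $T$ steps} has at most $2^B$ memory states. At time $t$ it selects $A_t$ from its memory and $S_t$, for instance by following $\mu$. It then computes its next memory state from the current one and $(S_t,A_t,R_{t+1},S_{t+1})$. After $T$ steps it computes a policy from its memory. All these computations may be randomized, may depend on $t$, and may take unlimited time and working space.

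\section{Hiding $q_*$ Behind the Maximum}
\label{sec mdp}

In prediction, the Bellman equation expresses $r$ as a linear function of the weights. For fixed dynamics, the possible reward functions thus lie in a space of dimension $K$. In control, the maximum in~\eqref{eq bellman} destroys this structure. We exploit this to build MDPs in which $q_*$ is a cubic polynomial in some hidden signs, while the rewards depend on those signs only through terms of high degree.

The cancellation of all low degree terms comes from the following identity. For an even $k$, let $\fG\doteq\{-1,-1+\frac2k,\dots,1\}$ be the set of possible averages of $k$ signs.

\begin{lemma}
\label{lem split}
There is an absolute constant $c_0>0$ such that the following holds for every sufficiently large even $k$. There are a function $\varphi:\fG\to[-1,1]$, a number $\chi$ with $|\chi|\le k^{-2}$, and weights $\omega(\theta,\varsigma)\ge0$ on $\fG\times\{\pm1\}$ with total at most $\frac1{40}$, such that
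\begin{align}
\label{eq split}
\textstyle \tau^2-\chi=\varphi(\tau)+\sum_{\theta,\varsigma}\omega(\theta,\varsigma)\,[\varsigma(\tau-\theta)]_+\qquad\text{for all }\tau\in\fG.
\end{align}
Moreover, the multilinear expansion of $y\mapsto\varphi(\frac1k\sum_jy_j)$ on $\{\pm1\}^k$ has no term of degree at most $c_0k$.
\end{lemma}

See Section~\ref{sec proof split} for the proof. In our MDPs, the left side of~\eqref{eq split} is an action value and $\varphi$ is a mean reward. Each hinge $[\varsigma(\tau-\theta)]_+$ is the maximum of two action values at a successor state. The left side can be close to $1$, while the hinges have a small total weight. This margin lets us close the construction into a loop, so that no state has to reveal its value through a reward of low degree.

\paragraph{Parameters.}
Fix $\gamma\in[\frac12,1)$ and $\fA=\{0,1,\dots,M\}$ with $M\ge1$. Let $\kappa\doteq|\fA|/(1-\gamma)$, which we assume to exceed a large absolute constant. Let $k$ be the largest even integer with $2^k\le M/(1-\gamma)$. Fix an integer $n\ge\kappa$ and a reward scale $\epsilon_0\in(0,\frac12]$.

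\paragraph{Literals and clauses.}
The MDPs are indexed by a hidden matrix $\sigma\in\Sigma\doteq\{\pm1\}^{k\times n}$. A \emph{literal} is a triple $\ell=(j,i,b)$ of a row $j$, a column $i$, and a sign $b$. Its value is $\sigma(\ell)\doteq b\,\sigma_{j,i}$, and $-\ell$ denotes $(j,i,-b)$. A \emph{clause} $g=(\ell_1,\dots,\ell_k)$ has one literal $\ell_j=(j,i_j,b_j)$ in each row. Define
\[
\textstyle\beta(\ell)\doteq\frac{1+\sigma(\ell)}2\in\{0,1\},\qquad \tau(g)\doteq\frac1k\sum_{j}\sigma(\ell_j)\in\fG .
\]
For independent uniform clauses $g_1,\dots,g_M$, the law of $(\tau(g_a))_a$ does not depend on $\sigma$. Let $\bar v$ solve
\begin{align}
\label{eq vbar}
\bar v=\E\max\{\gamma\bar v,\ \tau(g_1)^2-\chi,\ \dots,\ \tau(g_M)^2-\chi\}.
\end{align}

\begin{lemma}
\label{lem vbar}
Equation~\eqref{eq vbar} has a unique solution, and $0.4\le\bar v\le1.01$.
\end{lemma}

See Section~\ref{sec proof vbar} for the proof. It follows that the numbers $4\omega(\theta,\varsigma)/(\gamma^2\bar v)$ sum to at most $1$. We complete them to a distribution $\Omega$ by adding the missing mass to $(\theta,\varsigma)=(1,+1)$, whose hinge vanishes on $\fG$.

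\paragraph{The MDP.}
There are two kinds of states. An \emph{offer} is a tuple $(\ell,g_1,\dots,g_M)$. A \emph{fresh offer for $\ell$} has independent uniform clauses. A \emph{check} is a tuple $(\ell,g,\theta,\varsigma)$ with $\Omega(\theta,\varsigma)>0$. The initial state is a fresh offer for a uniform literal. The actions are as follows.
\begin{itemize}
\item At an offer, action $0$ is \emph{wait}. The reward is $0$ and the next state is a fresh offer for $\ell$.
\item At an offer, action $a\ge1$ is \emph{accept $g_a$}. The reward is $\pm1$ with mean $\epsilon_0\beta(\ell)\varphi(\tau(g_a))$. The next state is the check $(\ell,g_a,\theta,\varsigma)$ with $(\theta,\varsigma)\sim\Omega$.
\item At a check, action $0$ is \emph{go}. The reward is $-\epsilon_0\gamma\bar v(3+\varsigma\theta)/4$. The next state is a fresh offer for $\ell'$. Here $\ell'=\ell$ with probability $\frac12$, and otherwise $\ell'=\varsigma\ell_j$ for a uniformly chosen literal $\ell_j$ of $g$.
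\item At a check, every action $a\ge1$ is \emph{stop}. The reward is $-\epsilon_0\gamma\bar v/2$. The next state is a fresh offer for a uniform literal.
\end{itemize}
The matrix $\sigma$ enters only through the reward for accepting.

\section{A Memory Lower Bound for Control}

A lower bound is informative only if the hard problems are otherwise easy. We measure ease by a single integer $L\ge2$, and call a problem \emph{$L$-regular} if it satisfies the following three assumptions.

\begin{assumption}
\label{assu chain}
The chain $P_\mu$ is irreducible and aperiodic, and $P_\mu^L(s,\cdot)$ is within total variation distance $\frac14$ of $d_\mu$ for every $s$. Moreover, $\mu(a|s)\ge1/L$ for all $(s,a)$, and $\gamma\le1-1/L$.
\end{assumption}

\begin{assumption}
\label{assu feature}
$\norm{x(s,a)}\le1$ for all $(s,a)$, and $\E_\nu[xx^\top]\succeq I/L$.
\end{assumption}

These are quantitative forms of the usual ergodicity and full rank conditions. They imply $|\fA|\le L$ and $K\le L$.

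\begin{assumption}
\label{assu cover}
For every policy $\pi$ and all $s,a,s''$,
\[
\textstyle\sum_{s',a'}p(s'|s,a)\,\pi(a'|s')\,p(s''|s',a')\le L\,d_\mu(s'').
\]
\end{assumption}

Assumption~\ref{assu cover} says that the data cover whatever any policy can reach in two steps, so exploration is not an issue. It is the two-step version of the condition $p(s'|s,a)\le Ld_\mu(s')$ of \citet{munos2003} and \citet{xie2021}.

\begin{theorem}
\label{thm lower}
There is an absolute constant $c>0$ with the following property. Let $\gamma\in[\frac12,1)$ and $|\fA|\ge2$ be such that $\kappa=|\fA|/(1-\gamma)\ge1/c$. Let $L\ge\kappa^5$ and $0<\epsilon\le1/L$. Then there is a finite family of problems with this $\gamma$ and $|\fA|$ such that:
\begin{enumerate}
\item Every member has a linear $q_*$ and is $L$-regular under the uniform behavior policy. All members share the same transition function, initial distribution, and features.
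\item On a uniformly chosen member, every learner with
\[
B\le10^{-4}\epsilon^{-2}\ \text{bits}\qquad\text{and}\qquad T\le L^{c\ln\kappa}\ \text{steps}
\]
outputs an $\epsilon$-optimal policy with probability less than $0.1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the MDPs of Section~\ref{sec mdp} with $n=\lfloor L^{1/4}\rfloor$ and $\epsilon_0=10\epsilon$. Taking $c$ small makes $\kappa$ and $k$ as large as we need. In particular,
\begin{align}
\label{eq sizes}
n\ge L^{1/5}\ge\kappa\ge2^k,\qquad k\ge\ln\kappa .
\end{align}
The next two lemmas establish the first claim.

\begin{lemma}
\label{lem q}
For every $\sigma$, the optimal action values are
\begin{align*}
q_*(\text{wait})&=\epsilon_0\gamma\bar v\,\beta(\ell), &
q_*(\text{accept }g)&=\epsilon_0\beta(\ell)\,(\tau(g)^2-\chi),\\
q_*(\text{stop})&=0, &
q_*(\text{go})&=\tfrac14\epsilon_0\gamma\bar v\,\big(\varsigma(\tau(g)-\theta)+\sigma(\ell)-1\big).
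\end{align*}
Moreover, $\max_\pi J(\pi)=\epsilon_0\bar v/2$.
\end{lemma}
See Section~\ref{sec proof q} for the proof.

\begin{lemma}
\label{lem regular}
There are features, independent of $\sigma$, with which every MDP in the family has a linear $q_*$ and is $L$-regular under the uniform behavior policy.
\end{lemma}
See Section~\ref{sec proof regular} for the proof.

For the second claim we work with real functions on $\Sigma$. We use the inner product $\ip{\psi}{\psi'}\doteq\E_\sigma[\psi(\sigma)\psi'(\sigma)]$ with $\sigma$ uniform, and write $\norm{\cdot}_\Sigma$ for its norm. For a clause $g$, let $\varphi_g$ be the function $\sigma\mapsto\varphi(\tau(g))$. Define
\[
\eta\doteq n^{-c_0k/2}.
\]
Because $\varphi$ has only terms of high degree, a random $\varphi_g$ is nearly orthogonal to any fixed function.

\begin{lemma}
\label{lem spectral}
For every $\psi:\Sigma\to\R$ and a uniform clause $g$, we have $\E_g\ip{\psi}{\varphi_g}^2\le\eta^2\norm{\psi}_\Sigma^2$.
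\end{lemma}
See Section~\ref{sec proof spectral} for the proof. One consequence is that a good policy cannot be guessed.

\begin{lemma}
\label{lem guess}
Each fixed policy is $\epsilon$-optimal for at most a fraction $10^{-4}$ of the matrices $\sigma$.
\end{lemma}
See Section~\ref{sec proof guess} for the proof.

Another consequence is that a small memory cannot accumulate evidence about $\sigma$. We state this for an abstract \emph{machine}. A machine starts in a state $U_0$ that is independent of $\sigma$. In round $t$ it reads a sample $Z_t$ from a finite set and moves to a state $U_{t+1}$, which is a possibly randomized function of $(t,U_t,Z_t)$.

\begin{lemma}
\label{lem stream}
Let $\sigma$ be uniform. Suppose that, given $\sigma$ and the past, $Z_t$ has the law $P_0(z)\,(1+\epsilon_0h_{U_t,z}(\sigma))$. Here $P_0$ is a fixed distribution, and the functions $h_{u,z}:\Sigma\to[-1,1]$ satisfy
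\[
\E_{z\sim P_0}h_{u,z}=0,\qquad \E_{z\sim P_0}\ip{\psi}{h_{u,z}}^2\le\eta^2\norm{\psi}_\Sigma^2\qquad\text{for all }u\text{ and }\psi.
\]
Suppose that the machine has at most $2^{B'}$ states and runs for $T'$ rounds, where $B'$ and $T'$ are positive integers with $B'\le1/(50\epsilon_0^2)$ and $T'\le\eta^{-1/4}/10$. Assign to each state $u$ a set $\Theta_u$ containing at most a fraction $\delta$ of $\Sigma$. Then
\[
\Pr(\sigma\in\Theta_{U_{T'}})\le0.05+3\sqrt\delta .
\]
\end{lemma}
See Section~\ref{sec proof stream} for the proof.

It remains to turn the learner into a machine. By averaging over the learner's coins, we may assume that the learner is deterministic. The machine simulates both the learner and the MDP. When it needs a fresh offer for $\ell$, it reads $M$ samples $(g,Y)$. In each sample, $g$ is a uniform clause and $Y=\pm1$ has mean $\epsilon_0\beta(\ell)\varphi(\tau(g))$. The clauses form the offer. If the learner accepts a clause, the machine pays the matching $Y$. All other rewards and all transitions are independent of $\sigma$, so the machine generates them itself. The simulation is exact and needs at most $T'=M(T+1)$ samples. Any remaining samples are ignored.

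Let $P_0$ be the uniform law of $(g,Y)$. Then $h_{u,(g,Y)}=Y\beta(\ell)\varphi_g$, where $\ell$ is the literal recorded in $u$. This function has mean zero under $P_0$. Lemma~\ref{lem spectral}, applied to $\psi\beta(\ell)$, gives the second condition on $h$.

The machine stores the learner's memory, at most two states of the MDP, the pending action and rewards, and two counters. Beyond the learner's $B$ bits, this takes $\fO(Mk\ln n+\ln T)\le n^2$ bits. Since $\epsilon\le n^{-4}$, we have $B'\le2\cdot10^{-4}\epsilon^{-2}=1/(50\epsilon_0^2)$. For $c\le c_0/80$, \eqref{eq sizes} gives $T\le n^{c_0k/16}$. Hence $T'\le2n^{1+c_0k/16}\le\eta^{-1/4}/10$.

Finally, let $\Theta_u$ be the set of $\sigma$ for which the policy output in state $u$ is $\epsilon$-optimal. By Lemmas~\ref{lem guess} and~\ref{lem stream}, the learner succeeds with probability at most $0.05+0.03<0.1$.
\end{proof}

\begin{corollary}
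\label{cor}
Fix $\delta>0$. No family of learners finds an $\epsilon$-optimal policy with probability at least $0.1$, on all $L$-regular problems with a linear $q_*$, using $\poly(L/\epsilon)$ steps and $\poly(L)\,\epsilon^{-2+\delta}$ bits. This remains true if we require $|\fA|=2$. It also remains true if we instead require $\gamma=\frac12$.
\end{corollary}

\begin{proof}
Let $\kappa$ be a large even integer. Take either $|\fA|=2$ and $\gamma=1-2/\kappa$, or $\gamma=\frac12$ and $|\fA|=\kappa/2$. Set $L=\kappa^5$ and $\epsilon=L^{-a}$. If the constant $a\ge1$ is large enough, the memory is at most $10^{-4}\epsilon^{-2}$ bits. The number of steps is polynomial in $L$, so it is below $L^{c\ln\kappa}$ for large $\kappa$. Theorem~\ref{thm lower} then applies.
\end{proof}

In particular, no learner with $\poly(L,\ln t)$ bits at time $t$ has polynomial sample complexity for control. This rules out the memory budgets of GTD, of $A^\top$TD, and of the algorithm of \citet{qian2025}.

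\section{Finite Sample Analysis of Prediction and of Control with Replay}
\label{sec upper}

We now show that the obstruction in Theorem~\ref{thm lower} needs both control and a memory limit. If either is removed, every $L$-regular problem with a linear value function is solvable at the usual statistical rate.

Both algorithms read the trajectory in \emph{segments} $(S_0,A_0,R_1,S_1,A_1,R_2,S_2,A_2)$, with time indexed from the start of the segment. Segments are separated by a gap of logarithmic length, which decorrelates them as in \citet{qian2025}. For a vector $z\in\R^K$, a \emph{$z$-prioritized segment} is obtained by reading $L^3$ segments and keeping the first one that maximizes $(x_0^\top z)^2$. Given a target policy, define
\[
\Delta\doteq x_0-\gamma^2\rho_1\rho_2x_2,\qquad G\doteq R_1+\gamma\rho_1R_2 .
\]

Two-step TD would add $\alpha(G-\Delta^\top w)x_0$ to its weight $w$. It would be stable if we could prioritize along its current error, but that error is unknown. In the transposed recursion, the vector that must be driven to zero is the iterate itself, so we can prioritize along it. To estimate the $i$-th weight, we start from the basis vector $z_0=e_i$ and the scalar $y_0=0$. For $j=0,\dots,m-1$, we draw a $z_j$-prioritized segment and update
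\begin{align}
\label{eq algo}
z_{j+1}=z_j-\alpha(x_0^\top z_j)\Delta,\qquad y_{j+1}=y_j+\alpha(x_0^\top z_j)G.
\end{align}
The output $\hat w_i$ is the average of $y_m$ over $N$ such runs. The runs are executed one after another.

\begin{theorem}
\label{thm prediction}
Consider an $L$-regular problem and a target policy with $q_\pi(s,a)=x(s,a)^\top w_\pi$. Let $\epsilon\in(0,1)$, and set
\[
\alpha=1/(4L^6),\qquad m=\lceil4L^8\ln(80L^4/\epsilon^2)\rceil,\qquad N=\lceil80L^3/\epsilon^2\rceil.
\]
Then~\eqref{eq algo} achieves $\norm{\hat w-w_\pi}\le\epsilon$ with probability at least $0.8$ after $\poly(L)\,\epsilon^{-2}\ln^2(L/\epsilon)$ steps. It uses $\fO(K)$ arithmetic operations per step and stores $\fO(K)$ numbers of $\fO(\ln(L/\epsilon))$ bits each.
\end{theorem}

Section~\ref{sec proof prediction} contains the proof. GTD requires the expected TD matrix to be nonsingular, whereas Theorem~\ref{thm prediction} does not. In exchange, it requires a linear $q_\pi$ and Assumption~\ref{assu cover}.

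\begin{theorem}
\label{thm replay}
Let $\epsilon\in(0,1)$. There is a learner that stores a trajectory of $\poly(L)\,\epsilon^{-2}\ln^2(L/\epsilon)$ steps and, on every $L$-regular problem with a linear $q_*$, outputs an $\epsilon$-optimal policy with probability at least $0.8$.
\end{theorem}

Section~\ref{sec proof replay} contains the proof, which adapts the tournament idea of \citet{xie2021}. Together with Corollary~\ref{cor}, it identifies $\epsilon^{-2}$ as the growth rate of the memory needed for sample efficient control.

\section{Related Work}

Many incremental algorithms for control with linear features have been analyzed. \citet{melo2008} prove convergence of $Q$-learning under a condition that couples the features to the behavior policy. Other works change the update \citep{maei2010,devraj2017,carvalho2020,zhang2021} or prove that the iterates stay bounded \citep{meyn2024,liu2025}. \citet{elsayed2024} show empirically that deep RL can work without replay. Theorem~\ref{thm lower} is consistent with these results. It limits the worst case guarantee that any such method can have when run with logarithmic precision.

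Known lower bounds for RL with a realizable value function are mostly statistical \citep{weisz2021,foster2022} or computational \citep{kane2022}. The former apply even with unlimited memory, and the latter rest on complexity assumptions. Our problems are statistically easy, and our bound needs no assumption. To our knowledge, it is the first to show that control with a linear $q_*$ and good coverage needs a memory that grows polynomially with the sample size.

Memory lower bounds for learning were conjectured by \citet{steinhardt2016} and proved for parities by \citet{raz2016}. \citet{sharan2019} treat linear regression. Two devices in our proof of Lemma~\ref{lem stream} are due to \citet{raz2017} and \citet{garg2018}: stopping when the posterior has a large $\ell_2$ norm, and truncating its large entries. \citet{garg2021} show that a weak signal multiplies such memory bounds by $1/\epsilon_0$, and a recent preprint announces an optimal bound for noisy parities \citep{lpn2026}. We prove the version we need directly, with a martingale argument, and claim no priority for its dependence on $\epsilon_0$. Hiding a secret behind vanishing low degree moments is also a standard idea \citep{feldman2015,diakonikolas2017}. Our contribution is the MDP of Section~\ref{sec mdp}, which makes such a signal the reward of a problem with known dynamics and an exactly linear $q_*$.

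For prediction, \citet{perdomo2023} show that linear estimators cannot dispense with nonsingularity. The recursion~\eqref{eq algo} avoids that result because its choice of segments is nonlinear in the features. It draws on earlier ideas of reweighting TD updates \citep{kolter2011,sutton2016}, prioritizing samples \citep{schaul2016}, and estimating values through the transposed Bellman equation \citep{liu2018}.

\section{Conclusion}

The memory constraint behind GTD separates prediction from control. With a linear value function and good coverage, prediction attains the $\epsilon^{-2}$ rate while storing $\fO(K)$ numbers. Under the same conditions, control needs either about $\epsilon^{-2}$ bits or superpolynomially many samples. Two questions remain open. We do not know whether the bound $L^{\Omega(\ln L)}$ can be raised to an exponential one. We also do not know whether replay is still necessary when Assumption~\ref{assu cover} holds after one step rather than two.

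\appendix

\section{Proof of Theorem~\ref{thm prediction}}
\label{sec proof prediction}

\begin{proof}
The algorithm reads $KNmL^3$ segments. With the gap of Lemma~\ref{lem gap}, this gives the stated number of steps. At a cost of $0.05$ in probability, the same lemma lets us treat the segments as independent and stationary. Since $|q_\pi|\le L$, Assumption~\ref{assu feature} gives $\norm{w_\pi}^2\le L^3$.

We have $\norm{\Delta}\le2L^2$. Lemma~\ref{lem drift} therefore gives
\begin{align}
\label{eq contract}
\textstyle\E\big[\norm{z_{j+1}}^2\,\big|\,z_j\big]\le\big(1-\frac{2\alpha}{L^2}+4\alpha^2L^4\big)\norm{z_j}^2=\big(1-\frac1{4L^8}\big)\norm{z_j}^2 .
\end{align}
The Bellman equation gives $\E[G-\Delta^\top w_\pi\,|\,S_0,A_0]=0$. Prioritization looks only at the initial pairs of the segments. Hence $y_j+z_j^\top w_\pi$ is a martingale that starts at $w_{\pi,i}$, with increments
\begin{align}
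\label{eq increment}
\alpha(x_0^\top z_j)(G-\Delta^\top w_\pi).
\end{align}
Since $|G-\Delta^\top w_\pi|\le1+2L+L^3\le2L^3$, the variance of this martingale is at most
\[
\textstyle4L^6\alpha^2\sum_j\E\norm{z_j}^2\le16L^{14}\alpha^2=L^2.
\]
Moreover, $\E(z_m^\top w_\pi)^2\le L^3e^{-m/(4L^8)}$. Averaging over the $N$ runs and summing over the $K\le L$ coordinates yields
\[
\E\norm{\hat w-w_\pi}^2\le 2L^3/N+2L^4e^{-m/(4L^8)}\le\epsilon^2/20.
\]
By Markov's inequality, the total failure probability in exact arithmetic is at most $0.1$.

The algorithm stores $z_j$, $y_j$, the $K$ running sums, a few counters, and the features, ratios, and rewards of two segments. To bound the precision, abort if some $\norm{z_j}^2$ exceeds $100KNm$, and round every stored number to a multiple of $\xi$. Before an abort, all numbers are at most $\poly(L/\epsilon)$. Thus every priority and every update is computed with an error of at most $\xi\,\poly(L/\epsilon)$, and the selection still depends only on the initial pairs. Both~\eqref{eq contract} and~\eqref{eq increment} then hold up to an additive $\xi\,\poly(L/\epsilon)$. A suitable $\xi=1/\poly(L/\epsilon)$ makes the effect of these errors on the mean squared error at most $\epsilon^2/20$, and keeps $\E\norm{z_j}^2\le2$ up to the abort. By Markov's inequality and a union bound, an abort has probability at most $0.02$. The total failure probability is at most $0.05+0.1+0.02<0.2$.
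\end{proof}

\section{Proof of Theorem~\ref{thm replay}}
\label{sec proof replay}

\begin{proof}
We again treat the segments as independent and stationary, at a cost of $0.05$. Write $q_*(s,a)=x(s,a)^\top w_*$, so that $\norm{w_*}\le L^2$. Let $\xi\doteq\epsilon/(16L^4)$. Let $\fW$ be a $\xi$-net of the ball of radius $L^2$, contained in that ball, with $|\fW|\le(3L^2/\xi)^K$. Define
\[
\textstyle V_u(s)\doteq\max_ax(s,a)^\top u,\qquad\delta_t(u)\doteq R_{t+1}+\gamma V_u(S_{t+1})-x_t^\top u.
\]

Fix distinct $w,w'\in\fW$. Let $d\doteq w-w'$ and $z\doteq d/\norm d$. If $a$ and $a'$ are greedy at $s$ for $w$ and $w'$, then
\[
x(s,a')^\top d\le V_w(s)-V_{w'}(s)\le x(s,a)^\top d.
\]
So there is a policy $\pi$, mixing $a$ and $a'$, with $\E_{b\sim\pi(\cdot|s)}x(s,b)^\top d=V_w(s)-V_{w'}(s)$ at every $s$. With this target policy and a $z$-prioritized segment, define
\[
F_{w,w'}(u)\doteq\E\big[(x_0^\top z)\big(\delta_0(u)+\gamma\rho_1\delta_1(u)\big)\big].
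\]
This function is $3L$-Lipschitz in $u$, and $F_{w,w'}(w_*)=0$ by~\eqref{eq bellman}. We have $\delta_t(w')-\delta_t(w)=x_t^\top d-\gamma(V_w-V_{w'})(S_{t+1})$. By the choice of $\pi$, we may replace $(V_w-V_{w'})(S_{t+1})$ with $\rho_{t+1}x_{t+1}^\top d$ inside the expectation. The terms in $x_1$ then cancel, and Lemma~\ref{lem drift} gives
\begin{align}
\label{eq separate}
F_{w,w'}(w')-F_{w,w'}(w)=\norm d\,\E[(x_0^\top z)\Delta^\top z]\ge\norm d/L^2 .
\end{align}

The learner splits its data into groups of $L^3$ segments. Each group yields one $z$-prioritized segment for every $z$, and so an empirical mean $\hat F_{w,w'}(w)$ for every pair. The summands are bounded by $4L^3$. By Hoeffding's inequality and a union bound, $\fO(KL^6\xi^{-2}\ln(L/\xi))$ groups make all these means accurate to $\xi$ with probability $0.95$. The learner outputs the greedy policy of
\[
\textstyle\hat w\in\arg\min_{w\in\fW}\max_{w'\ne w}|\hat F_{w,w'}(w)|.
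\]
Let $\bar w\in\fW$ be within $\xi$ of $w_*$. Then $|F_{w,w'}(\bar w)|\le3L\xi$ for every pair, so the objective at $\bar w$ is at most $(3L+1)\xi$. If $\hat w\ne\bar w$, it follows that $|F_{\hat w,\bar w}(\hat w)|\le(3L+2)\xi$. Then~\eqref{eq separate} gives $\norm{\hat w-\bar w}\le7L^3\xi$. In either case, $\norm{\hat w-w_*}\le8L^3\xi$.

A policy that is greedy for a function within $e$ of $q_*$ in the supremum norm is $2e/(1-\gamma)$-optimal \citep{singh1994}. The output is therefore $16L^4\xi$-optimal, and $16L^4\xi=\epsilon$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}
\label{lem gap}
Under Assumption~\ref{assu chain}, read $I$ segments, each preceded by a gap of $L\lceil\log_2(20I)\rceil$ steps. Their joint law is within total variation distance $0.05$ of the law of $I$ independent segments with $S_0\sim d_\mu$.
\end{lemma}
\begin{proof}
From any state, the law after $jL$ steps is within $2^{-j}$ of $d_\mu$ \citep[Section 4.5]{levin2017}. Couple the initial states of the segments one at a time.
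\end{proof}

\begin{lemma}
\label{lem drift}
Consider an $L$-regular problem with independent stationary segments. For every target policy and every $z$, a $z$-prioritized segment satisfies $\E[(x_0^\top z)\Delta^\top z]\ge\norm z^2/L^2$.
\end{lemma}
\begin{proof}
Let $f(s,a)\doteq(x(s,a)^\top z)^2$, and let $\bar f\doteq\E(x_0^\top z)^2$ for the prioritized segment. Then $\bar f\ge\E_\nu f\ge\norm z^2/L$. Let $\nu'$ be the law of $(S_2,A_2)$ when the target policy is followed from the prioritized initial pair. Assumptions~\ref{assu chain} and~\ref{assu cover} give $\nu'\le L^2\nu$. For $y\ge0$, write $q\doteq\nu(f>y)$. By concavity,
\[
\Pr\big((x_0^\top z)^2>y\big)\ge1-e^{-L^3q}\ge(1-e^{-L})\min\{1,L^2q\}\ge\gamma\,\nu'(f>y).
\]
Integrating over $y$ gives $\gamma\E_{\nu'}f\le\bar f$. Importance sampling and the Cauchy--Schwarz inequality now give
\[
\E[(x_0^\top z)\Delta^\top z]\ge\bar f-\gamma^2\sqrt{\bar f\,\E_{\nu'}f}\ge(1-\gamma)\bar f\ge\norm z^2/L^2.\qedhere
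\]
\end{proof}

\section{Proof of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem split}}
\label{sec proof split}
\begin{proof}
Let $\zeta\doteq1/400$, and choose $c_0\in(0,\frac12)$ with $c_0\ln(e/c_0)\le\zeta^2/4$. Define
\[
\varphi_0(\tau)\doteq(1-\zeta)\,[|\tau|-\zeta]_+^2,
\]
and view it as a function of a uniform $y\in\{\pm1\}^k$ through $\tau=\frac1k\sum_jy_j$. By Hoeffding's inequality, each of its multilinear coefficients is at most $\E|\varphi_0|\le2e^{-k\zeta^2/2}$ in absolute value. Let $\varphi_1$ be the sum of its terms of degree at most $c_0k$. By symmetry, $\varphi_1$ is also a function of $\tau$. It has at most $(e/c_0)^{c_0k}$ terms, so for large $k$,
\[
|\varphi_1|\le2e^{-k\zeta^2/4}\le\zeta/k^2 .
\]
Let $\varphi\doteq\varphi_0-\varphi_1$. Then $|\varphi|\le1$, and $\varphi$ has no term of degree at most $c_0k$.

Now consider
\[
\Gamma(\tau)\doteq\tau^2-\varphi(\tau)=\zeta\tau^2+(1-\zeta)\big(\tau^2-[|\tau|-\zeta]_+^2\big)+\varphi_1(\tau).
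\]
The function $\tau^2-[|\tau|-\zeta]_+^2$ is nonnegative, convex, and $2\zeta$-Lipschitz. The grid $\fG$ has spacing $2/k$, so the second differences of $\Gamma$ on $\fG$ are at least $8\zeta/k^2-4\zeta/k^2>0$. The slopes of $\Gamma$ between adjacent grid points are at most $2\zeta+2\zeta+\zeta/k\le5\zeta$ in absolute value.

Let $\chi\doteq\min_\fG\Gamma$. Since $\Gamma\ge\varphi_1$ and $\Gamma(0)=\varphi_1(0)$, we have $|\chi|\le\zeta/k^2$. To the right of a minimizer, $\Gamma-\chi$ is a sum of hinges $[\tau-\theta]_+$ whose weights are the increments of the slope. These weights are nonnegative and total at most $5\zeta$. The same holds to the left with the hinges $[\theta-\tau]_+$. The total weight is at most $10\zeta=\frac1{40}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem vbar}}
\label{sec proof vbar}
\begin{proof}
The right side of~\eqref{eq vbar} is a $\gamma$-contraction in $\bar v$, so there is a unique solution. Let $q$ be the probability that some $g_a$ has $|\tau(g_a)|=1$. Since $M2^{-k}\ge1-\gamma$ and $1-\gamma\le\frac12$,
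\[
q=1-(1-2^{1-k})^M\ge1-e^{-2(1-\gamma)}\ge1-\gamma .
\]
Equation~\eqref{eq vbar} gives $\bar v\ge q(1-\chi)+(1-q)\gamma\bar v$. Therefore
\[
\bar v\ge\frac{q(1-\chi)}{1-\gamma+q\gamma}\ge\frac{1-\chi}2\ge0.4.
\]
It also gives $\bar v\le\max\{\gamma\bar v,1-\chi\}$, so $\bar v\le1-\chi\le1.01$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem q}}
\label{sec proof q}
\begin{proof}
We check that the stated function solves~\eqref{eq bellman}. Write $\beta=\beta(\ell)$ and $\tau=\tau(g)$. By~\eqref{eq vbar}, the expected maximal action value at a fresh offer for $\ell$ is $\epsilon_0\bar v\beta$. This verifies the equation for \emph{wait}. A uniform literal has $\E\beta=\frac12$. This verifies the equation for \emph{stop} and gives the optimal performance.

After \emph{go}, we have $\E\beta(\ell')=\frac\beta2+\frac{1+\varsigma\tau}4$. The right side of~\eqref{eq bellman} is thus
\[
\tfrac14\epsilon_0\gamma\bar v\,\big({-3}-\varsigma\theta+2\beta+1+\varsigma\tau\big)=\tfrac14\epsilon_0\gamma\bar v\,\big(\varsigma(\tau-\theta)+\sigma(\ell)-1\big),
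\]
as required. If $\beta=0$, this value is nonpositive because $|\tau-\theta|\le2$. The maximal action value at a check is therefore $\frac14\epsilon_0\gamma\bar v\,\beta\,[\varsigma(\tau-\theta)]_+$. For \emph{accept}, the right side of~\eqref{eq bellman} is then
\[
\epsilon_0\beta\varphi(\tau)+\gamma\sum_{\theta,\varsigma}\frac{4\omega(\theta,\varsigma)}{\gamma^2\bar v}\cdot\frac{\epsilon_0\gamma\bar v}4\,\beta\,[\varsigma(\tau-\theta)]_+=\epsilon_0\beta\,(\tau^2-\chi),
\]
where the equality is~\eqref{eq split}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem regular}}
\label{sec proof regular}
\begin{proof}
We use throughout that $L\ge n^4$, that $n\ge\kappa\ge2^k$, and that $k$ is large.

\emph{Assumption~\ref{assu chain}.} The conditions on $\mu$ and $\gamma$ hold because $\kappa\le L$. From an offer, the behavior policy accepts and then stops with probability at least $\frac14$. From a check, it stops and then waits with probability at least $1/(2|\fA|)$. In both cases it arrives at a fresh offer for a uniform literal after two steps. So the chain is irreducible, and its distance from $d_\mu$ after $L$ steps is at most $(1-1/(2|\fA|))^{\lfloor L/2\rfloor}\le\frac14$. It is aperiodic because waiting can reproduce the same offer.

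If $\ell$ and $g$ are uniform, the literal that follows a check is uniform too. Hence $d_\mu$ is uniform on the offers, which have total mass $\frac{M+1}{2M+1}\ge\frac12$. The checks have total mass $\frac M{2M+1}\ge\frac13$. Among the checks, $\ell$, $g$, and $(\theta,\varsigma)$ are independent, the first two are uniform, and the last has the law $\Omega$.

\emph{Assumption~\ref{assu cover}.} There are $2kn$ literals. Let $P_g\doteq(2n)^{-k}$ be the probability of a single clause. Every transition into an offer draws fresh clauses. So a given offer is reached at the second step with probability at most $P_g^M$, which is at most $4kn$ times its stationary probability. A given check can be reached at the second step only if the first step draws its clause. This has probability at most $MP_g$, so the check is reached with probability at most $MP_g\Omega(\theta,\varsigma)$. That is at most $6knM\le L$ times its stationary probability.

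\emph{Linearity.} Let $\mathbf s_1\doteq(1,(\sigma_{j,i})_{j,i})$ and $\mathbf s_2\doteq(1,(\sigma_{j,i}\sigma_{j',i'})_{j<j',i,i'})$. In both spaces, let $e_0$ be the basis vector of the constant coordinate. For $\ell=(j,i,b)$, let $e(\ell)\doteq b\,e_{j,i}$. Define
\[
\textstyle\mathbf a(\ell)\doteq\frac12(e_0+e(\ell)),\qquad
\mathbf b(g)\doteq(\frac1k-\chi)e_0+\frac2{k^2}\sum_{j<j'}b_jb_{j'}\,e_{(j,i_j),(j',i_{j'})}.
\]
Then $\mathbf a(\ell)^\top\mathbf s_1=\beta(\ell)$ and $\mathbf b(g)^\top\mathbf s_2=\tau(g)^2-\chi$. Take the features
\begin{align*}
x(\text{wait})&=\gamma\bar v\,\mathbf a(\ell)\otimes e_0,\qquad x(\text{accept }g)=\mathbf a(\ell)\otimes\mathbf b(g),\qquad x(\text{stop})=0,\\
x(\text{go})&=\textstyle\frac14\gamma\bar v\,\Big(\frac\varsigma k\sum_je(\ell_j)+e(\ell)-(1+\varsigma\theta)e_0\Big)\otimes e_0 .
\end{align*}
By Lemma~\ref{lem q}, $q_*$ is linear with the weight $\epsilon_0\,\mathbf s_1\otimes\mathbf s_2$.

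\emph{Assumption~\ref{assu feature}.} We have $\norm{\mathbf a}=1/\sqrt2$ and $\norm{\mathbf b}\le3/k$. The vector in parentheses in $x(\text{go})$ has norm at most $\sqrt8$. So all features have norm at most $1$. Because the signs are independent and uniform, $\E[\mathbf a\mathbf a^\top]$ and $\E[\mathbf b\mathbf b^\top]$ are diagonal. Their diagonal entries are at least $1/(4kn)$ and $4/(k^4n^2)$ respectively. Under $\nu$, an accept action has probability at least $\frac13$, with $\ell$ and $g$ independent and uniform. Hence $\E_\nu[xx^\top]\succeq I/(3k^5n^3)\succeq I/L$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem spectral}}
\label{sec proof spectral}
\begin{proof}
Let $\hat\varphi(Q)$, for $Q\subseteq\{1,\dots,k\}$, be the multilinear coefficients from Lemma~\ref{lem split}. Let $\hat\psi$ be the multilinear coefficients of $\psi$, indexed by sets of entries of $\sigma$. Then
\[
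\textstyle\ip{\psi}{\varphi_g}=\sum_{|Q|>c_0k}\hat\varphi(Q)\,\big(\prod_{j\in Q}b_j\big)\,\hat\psi(\{(j,i_j):j\in Q\}).
\]
After squaring, the average over the signs $b_j$ removes the cross terms. Averaging over the columns $i_j$ then gives
\[
\E_g\ip{\psi}{\varphi_g}^2=\sum_{|Q|>c_0k}\hat\varphi(Q)^2\,n^{-|Q|}\sum_{(i_j)_{j\in Q}}\hat\psi(\{(j,i_j):j\in Q\})^2 .
\]
Each coefficient of $\psi$ appears at most once, and $|\hat\varphi(Q)|\le1$. By Parseval's identity, the sum is at most $n^{-c_0k}\norm\psi_\Sigma^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem guess}}
\label{sec proof guess}
\begin{proof}
Fix $\pi$. The law of its states and actions does not depend on $\sigma$. Let $D(\ell)$ be the expected discounted number of offers for $\ell$, so that $\sum_\ell D(\ell)\le1/(1-\gamma)$. Let $\pi_{\ell,a}(g)\in[0,1]$ be the probability that $\pi$ takes action $a$ at a fresh offer for $\ell$, given that $g_a=g$. All rewards other than those for accepting are nonpositive. Hence $J(\pi)\le\epsilon_0\Psi(\sigma)$, where
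\[
\textstyle\Psi\doteq\sum_\ell D(\ell)\,\beta(\ell)\sum_{a=1}^M\E_g[\pi_{\ell,a}(g)\varphi_g].
\]
For every $\psi$ with $\norm\psi_\Sigma=1$, Lemma~\ref{lem spectral} gives $\ip{\psi}{\E_g[\pi_{\ell,a}(g)\varphi_g]}\le\E_g|\ip{\psi}{\varphi_g}|\le\eta$. So each inner expectation has norm at most $\eta$, and $\norm\Psi_\Sigma\le M\eta/(1-\gamma)\le n\eta$.

By Lemmas~\ref{lem vbar} and~\ref{lem q}, the optimal performance is at least $0.2\epsilon_0$. Since $\epsilon=0.1\epsilon_0$, the policy can be $\epsilon$-optimal only if $\Psi(\sigma)\ge0.1$. By Markov's inequality, the fraction of such $\sigma$ is at most $100n^{2-c_0k}\le10^{-4}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem stream}}
\label{sec proof stream}
\begin{proof}
In this proof we write $B$, $T$, and $\norm\cdot$ for $B'$, $T'$, and $\norm\cdot_\Sigma$. The assumption $1\le B\le1/(50\epsilon_0^2)$ implies
\begin{align}
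\label{eq weak}
\epsilon_0\le\tfrac17,\qquad\epsilon_0(1+\sqrt{5B})\le\tfrac12 .
\end{align}
Let $\Pr_0$ and $\E_0$ refer to the null experiment, in which the samples are independent with the law $P_0$. The null and the true experiment reach the same states, and we consider only those. Let $\fF_t$ be the history up to and including $U_t$. Products, minima, and inequalities between functions on $\Sigma$ are pointwise. Set
\[
D\doteq100T,\qquad q\doteq T^2D^2\eta^2\le10^{-4}T^{-4}.
\]

\emph{Step 1: a truncated likelihood ratio.} We define random nonnegative functions $\Lambda_t$ and $\bar\Lambda_t$ on $\Sigma$, both determined by $U_t$. Let $\Lambda_0\doteq1$ and
\[
\bar\Lambda_t\doteq\min\{\Lambda_t,D\}\cdot\mathbf 1\{\norm{\Lambda_t}\le2\},\qquad
X_t\doteq\bar\Lambda_t\,h_{U_t,Z_t},\qquad
\Lambda_{t+1}\doteq\E_0[\bar\Lambda_t+\epsilon_0X_t\,|\,U_{t+1}].
\]
Then $\norm{X_t}\le2$ and $\norm{\Lambda_t}\le3$. Without the truncation, this is the recursion for the likelihood ratio of $U_t$. Truncation only decreases it. Writing $\Lambda_t^u$ for the value of $\Lambda_t$ when $U_t=u$, we get by induction that
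\begin{align}
\label{eq dominate}
{\Pr}_0(U_t=u)\,\Lambda_t^u(\sigma)\le\Pr(U_t=u\,|\,\sigma).
\end{align}
We also claim that
\begin{align}
\label{eq unroll}
\textstyle\Lambda_t\le\E_0\big[1+\epsilon_0\sum_{s<t}X_s\,\big|\,U_t\big].
\end{align}
Indeed, $\fF_t$ and $U_{t+1}$ are conditionally independent given $U_t$. Hence $\E_0[\E_0[W|U_t]\,|\,U_{t+1}]=\E_0[W|U_{t+1}]$ for every $\fF_t$-measurable $W$. Together with $\bar\Lambda_t\le\Lambda_t$, this proves~\eqref{eq unroll} by induction.

\emph{Step 2: the increments are nearly orthogonal to the past.} Let $\psi$ be an $\fF_s$-measurable function on $\Sigma$. Then $\ip{\psi}{X_s}=\ip{\psi\bar\Lambda_s}{h_{U_s,Z_s}}$ and $\norm{\psi\bar\Lambda_s}\le D\norm\psi$. The assumption on $h$ and Markov's inequality give
\begin{align}
\label{eq small}
{\Pr}_0\big(|\ip{\psi}{X_s}|>1/T\,\big|\,\fF_s\big)\le q\norm\psi^2 .
\end{align}

\emph{Step 3: the norm of $\Lambda_t$ rarely exceeds $2$.} Fix $t\le T$. For each state $u$, let $\psi_u\doteq\Lambda_t^u/\norm{\Lambda_t^u}$, with $\psi_u\doteq0$ if $\Lambda_t^u=0$. These are at most $2^B$ deterministic nonnegative functions. Call a round $s<t$ \emph{large for $u$} if $|\ip{\psi_u}{X_s}|>1/T$. Let $E$ be the event that both of the following hold.
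\begin{enumerate}
\item[(a)] Every $u$ has at most $B$ large rounds.
\item[(b)] $|\ip{X_s}{X_{s'}}|\le1/T$ for all $s<s'<t$.
\end{enumerate}
By~\eqref{eq small}, any given $B+1$ rounds are all large for a given $u$ with probability at most $q^{B+1}$. So (a) fails with probability at most $2^B(Tq)^{B+1}\le Tq$. By~\eqref{eq small} with $\psi=X_s$ at round $s'$, (b) fails with probability at most $2T^2q$. Hence $\Pr_0(E^c)\le3T^2q$.

Suppose that $E$ holds, and let $Q$ be the set of large rounds for a state $u$. Since $|Q|\le\min\{B,T\}$,
\[
\textstyle\norm{\sum_{s\in Q}X_s}^2\le4|Q|+|Q|^2/T\le5B.
\]
The other rounds contribute at most $1/T$ each to $\sum_{s<t}\ip{\psi_u}{X_s}$. On $E$, this sum is therefore at most $1+\sqrt{5B}$ for all $u$ at once. Outside $E$, it is at most $2T$. Taking the inner product of~\eqref{eq unroll} with $\psi_{U_t}\ge0$ and using~\eqref{eq weak}, we obtain
\[
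\norm{\Lambda_t}\le\tfrac32+2\epsilon_0T\,{\Pr}_0(E^c\,|\,U_t).
\]
Markov's inequality now gives
\[
{\Pr}_0(\norm{\Lambda_t}>2)\le4\epsilon_0T\,{\Pr}_0(E^c)\le2T^3q.
\]

\emph{Step 4: truncation loses little mass.} Since $\E_0X_t=0$, we have $\E_0\ip{1}{\Lambda_{t+1}}=\E_0\ip{1}{\bar\Lambda_t}$. If $\norm{\Lambda_t}>2$, the truncation removes a mass of at most $3$. Otherwise it removes $\ip{1}{[\Lambda_t-D]_+}\le\norm{\Lambda_t}^2/D\le4/D$. Summing over the rounds,
\[
1-\E_0\ip{1}{\Lambda_T}\le T\,(6T^3q+4/D)\le0.05 .
\]
By~\eqref{eq dominate}, the true joint law of $(\sigma,U_T)$ is the measure $\Pr_0(U_T=u)\Lambda_T^u(\sigma)/|\Sigma|$ plus a nonnegative remainder. We have just shown that this remainder has mass at most $0.05$. By the Cauchy--Schwarz inequality,
\[
\Pr(\sigma\in\Theta_{U_T})\le0.05+\E_0\ip{\mathbf 1_{\Theta_{U_T}}}{\Lambda_T}\le0.05+3\sqrt\delta.\qedhere
\]
\end{proof}

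\end{document}
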